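\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\T}{\top}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\nnorm}[1]{\lVert#1\rVert}
\newcommand{\lp}{\ell_{\mathrm{p}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{\bf A Short Proof of Asymptotic Normality, with Corrected Covariance, for Linear Regression with Partially Shuffled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction of the responses in a linear regression has been attached to the wrong predictors, the parameters can be estimated from a two-component mixture pseudo-likelihood. Slawski, Diao and Ben-David state that this estimator is asymptotically normal with the usual sandwich covariance, and refer to general theory for the proof. That statement is false as printed. The global optimizer it concerns does not exist, and no sequence of local optimizers has the stated limit. We give a short proof of the corrected statement under the same sampling assumptions. Writing the cycles of the permutation one after another turns the data, up to $O_P(\log n)$ pairs, into an i.i.d.\ sample and an independent stationary $1$-dependent sequence. A textbook central limit theorem and one Taylor expansion then suffice. Asymptotic normality at rate $n^{1/2}$ and consistency of the two empirical sandwich factors hold as claimed, but the covariance has two additional terms.
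\end{abstract}

\section{Introduction}\label{sec:intro}
A regression data set assembled from two files may contain pairs whose predictors and response come from different units. In the ``broken sample'' formulation of DeGroot and Goel \cite{DeGroot1980}, an unknown permutation $\pi^*$ of $\{1,\ldots,n\}$ describes these errors. For linear regression this gives
\begin{equation}\label{eq:model}
y_i = \x_{\pi^*(i)}^{\T}\beta^* + \sigma_*\varepsilon_i, \qquad i=1,\ldots,n,
\end{equation}
where the observed pairs are $(\x_i,y_i)\in\R^d\times\R$. Suppose that $\pi^*$ moves a fraction $\alpha_*$ of the indices. Each observed pair then has a mixture distribution. Slawski, Diao and Ben-David \cite{SDB} estimate $\theta^*=(\beta^*,\sigma_*^2,\alpha_*)$ by maximizing the product of the $n$ mixture densities. Their main result, Theorem~1 in \cite{SDB}, gives the limit distribution of this estimator and is the subject of this paper. All references to \cite{SDB} are to the arXiv version of October 2019; we have not consulted the later journal version.

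\medskip
\noindent\emph{Related Work}. No proof of the theorem is written out in \cite{SDB}. The reader is referred to the composite likelihood literature \cite{Lindsay1988,Varin2011}, with regularity conditions taken from Theorems 5.23 and 5.41 in \cite{vdV1998}. The extension to other regression models in \cite{SWB2023} cites the same literature, and we know of no complete proof elsewhere. The two theorems in \cite{vdV1998} concern i.i.d.\ observations, whereas the pairs in \eqref{eq:model} are dependent, as \cite{SDB} points out. Finite-sample inference for \eqref{eq:model} by a different method is developed in \cite{Ota2026}.

Our tools are classical. Cycle decompositions are used in the study of likelihood ratios for broken samples \cite{BaiHsing2005,JiaoWuXu2025}, and in \cite{Pananjady2018} sums over permuted pairs are split into groups of independent terms. The central limit theorem for $m$-dependent sequences is due to Hoeffding and Robbins \cite{HR1948} and Diananda \cite{Diananda1955}. The expansion of the score equation goes back to Cram\'er \cite{Cramer1946}. Our consistency argument is that of Wald \cite{Wald1949}, with a compactification as in Kiefer and Wolfowitz \cite{KW1956}, who also noted that normal mixture likelihoods can be unbounded.

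\medskip
\noindent\emph{Contributions}. We do not prove Theorem~1 of \cite{SDB} in its printed form, because that form is false. In the Gaussian design for which it is stated, its covariance formula fails at every parameter value at which the formula is defined (Proposition~\ref{prop:compare}). We prove the theorem with the correct covariance and with its other conclusions unchanged (Theorem~\ref{theo:main}). The proof, in Appendices~\ref{app:sums} and~\ref{app:main}, deals with the dependence by a single relabeling of the data and needs no empirical process theory. For the Gaussian design we also prove the regularity conditions, which \cite{SDB} assumes, and the consistency of the estimator (Proposition~\ref{prop:gauss}).

\section{Approach}\label{sec:approach}
Let $d$ and $\theta^*$ be fixed, with $\sigma_*>0$ and $0<\alpha_*<1$. The sampling assumptions are those of \cite{SDB}, except that $k=\alpha_*n$ is relaxed to $k=\alpha_*n+o(n^{1/2})$.
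\begin{itemize}
\item[(A1)] $\pi^*$ has the uniform distribution on the permutations with exactly $n-k$ fixed points.
\item[(A2)] Given $\pi^*$, the correctly matched pairs $(\x_{\pi^*(i)},y_i)$ are i.i.d.\ with law $P_0$. Under $P_0$, $\x$ has mean zero and density $f_{\x}$, and $y|\x\sim N(\x^{\T}\beta^*,\sigma_*^2)$.
\end{itemize}
Let $f_y$ be the marginal density of $y$. A mismatched pair has the law $P_1$ with density $f_{\x}f_y$, and we put $P=(1-\alpha_*)P_0+\alpha_*P_1$. We write $Qg=\int g\,dQ$ for a measure $Q$, and $\Pn g=n^{-1}\sum_{i=1}^n g(\x_i,y_i)$. Every $P$-integrable function is integrable under $P_0$ and $P_1$.

Let $f(y|\x;\theta)$ be a family of conditional densities which at $\theta=\theta^*$ is that of $P$. The setting of Theorem~1 in \cite{SDB}, which we call the \emph{Gaussian design}, is $\x\sim N(0,I_d)$ and
\begin{equation}\label{eq:GMM}
f(y|\x;\theta)=(1-\alpha)\,\phi_\sigma(y-\x^{\T}\beta)+\alpha\,\phi_\tau(y),\qquad \tau^2=\sigma^2+\nnorm{\beta}^2,\quad \theta=(\beta,\sigma^2,\alpha).
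\end{equation}
Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and $\phi=\phi_1$. The negative pseudo log-likelihood is $\lp(\theta)=-\sum_{i=1}^n\log f(y_i|\x_i;\theta)$. Put $s_\theta=\nabla_\theta\log f$, $h_\theta=-\nabla^2_\theta\log f$ and $s=s_{\theta^*}$. For an estimator $\wh\theta_n$, define
\begin{equation*}
H_*=Ph_{\theta^*},\qquad G^*=P[ss^{\T}],\qquad \wh H=\Pn h_{\wh\theta_n},\qquad \wh G=\Pn\big[s_{\wh\theta_n}s_{\wh\theta_n}^{\T}\big].
\end{equation*}
In \cite{SDB}, $\wh\theta_n$ is the global minimizer of $\lp$. The assertion made there is that $\wh H$ and $\wh G$ are consistent for $H_*$ and $G^*$, and that
\begin{equation}\label{eq:claim}
n^{1/2}(\wh\theta_n-\theta^*)\rightarrow N(0,H_*^{-1}G^*H_*^{-1})\quad\text{in distribution}.
\end{equation}
We use the following regularity conditions.
\begin{itemize}
\item[(A3a)] On a closed ball $B$ centered at $\theta^*$, $\log f$ is twice continuously differentiable in $\theta$, and $M=\sup_{\theta\in B}\nnorm{h_\theta}$ is $P$-integrable. Further, $Ps=0$, $P\nnorm{s}^2<\infty$, and $H_*$ is invertible.
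\item[(A3b)] $\wh\theta_n\to\theta^*$ in probability, and $\nabla\lp(\wh\theta_n)=0$ with probability tending to one.
\end{itemize}
The dependence between pairs enters the limit through one matrix. For a vector-valued $g\in L^2(P)$, let
\begin{equation}\label{eq:C}
\begin{gathered}
a_g(\x)=\int g(\x,y)f_y(y)\,dy,\qquad b_g(y)=\int g(\x,y)f_{\x}(\x)\,d\x,\\
C_g=\cov_{P_0}\big(a_g(\x),b_g(y)\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{theo:main}
Assume (A1), (A2), (A3a) and (A3b), and let $\mu=P_1s-P_0s$. Then $n^{1/2}(\wh\theta_n-\theta^*)$ converges in distribution to $N(0,V)$, where $V=H_*^{-1}\Sigma H_*^{-1}$ and
\begin{equation}\label{eq:Sigma}
\Sigma=G^*-\alpha_*(1-\alpha_*)\,\mu\mu^{\T}+\alpha_*\big(C_s+C_s^{\T}\big).
\end{equation}
In addition, $\wh H\to H_*$ and $\wh G\to G^*$ in probability.
\end{theorem}

The second term in \eqref{eq:Sigma} appears because the number of mismatches is fixed, whereas it would be binomial in an i.i.d.\ sample from $P$. The third appears because the predictor and the response of a mismatched unit both remain in the data, in two different pairs. The theorem follows by a Taylor expansion from the next statement, which contains all the work specific to shuffled data.

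\begin{prop}\label{prop:sums}
Assume (A1) and (A2). If $P\nnorm{g}<\infty$, then $\Pn g\to Pg$ in probability. If $P\nnorm{g}^2<\infty$, then $n^{1/2}(\Pn g-Pg)\to N(0,\Sigma_g)$ in distribution, where
\begin{equation*}
\Sigma_g=(1-\alpha_*)\cov_{P_0}(g)+\alpha_*\big\{\cov_{P_1}(g)+C_g+C_g^{\T}\big\}.
\end{equation*}
\end{prop}

\noindent\emph{Remarks.} (i) Assumption (A3) of \cite{SDB} asks for the conditions of Theorem 5.23 or of Theorem 5.41 in \cite{vdV1998}. Both sets of conditions include invertibility of $H_*$ and consistency of $\wh\theta_n$. In the Gaussian design, invertibility alone implies (A3a) by Proposition~\ref{prop:gauss}, and a consistent minimizer satisfies (A3b). So Theorem~\ref{theo:main} covers both alternatives in the setting of \cite{SDB}. For other designs it covers the second alternative, which implies (A3a) and (A3b) and requires one more derivative.

\noindent (ii) If the observed pairs were i.i.d.\ from $P$, the classical limit theorems would replace Proposition~\ref{prop:sums}, and Appendix~\ref{app:main} would give \eqref{eq:claim}. Thus \eqref{eq:claim} is the correct limit for a sampling scheme other than (A1) and (A2).

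\subsection{Gaussian Design}\label{subsec:gauss}
Here the regularity conditions can be verified directly. The definition of the estimator has to be repaired, and a lower bound on $\sigma$ is enough.

\begin{prop}\label{prop:gauss}
Assume (A1), (A2) and the Gaussian design.
\begin{itemize}
\item[(i)] Almost surely, $\lp$ is unbounded below on $\R^d\times(0,\infty)\times[0,1]$.
\item[(ii)] $H_*=G^*$. This matrix is singular if $\beta^*=0$. If $\beta^*\ne0$, then (A3a) holds.
\item[(iii)] Let $\beta^*\neq0$ and $0<\sigma_0<\sigma_*$. With probability tending to one, $\lp$ attains its minimum over $\Theta_0=\R^d\times[\sigma_0^2,\infty)\times[0,1]$. Any measurable choice of minimizer satisfies (A3b).
\end{itemize}
\end{prop}

\noindent For the global minimizer over $\Theta_0$, Theorem~\ref{theo:main} therefore holds under (A1), (A2) and $\beta^*\ne0$ alone.

\subsection{Connection to the Usual Sandwich Formula}\label{subsec:compare}
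The two additional terms in \eqref{eq:Sigma} might conceivably cancel. In the Gaussian design they never do. Let $\ee=(0,\ldots,0,1)^{\T}$ be the coordinate vector of $\alpha$, and let $V_0=H_*^{-1}G^*H_*^{-1}$ be the covariance in \eqref{eq:claim}.

\begin{prop}\label{prop:compare}
In the Gaussian design with $\beta^*\ne0$, we have $V_0=(G^*)^{-1}$ and
\begin{equation}\label{eq:V}
V=V_0-\alpha_*(1-\alpha_*)\,\ee\ee^{\T}+\alpha_*V_0\big(C_s+C_s^{\T}\big)V_0 .
\end{equation}
This matrix is a continuous function of $\theta^*$. Moreover:
\begin{itemize}
\item[(i)] There is a vector $t$ with $t^{\T}\ee=0$ and $t^{\T}Vt>t^{\T}V_0t$.
\item[(ii)] If $t=(t_\beta,0,0)$ with $t_\beta^{\T}\beta^*=0$, then $t^{\T}Vt=t^{\T}V_0t$.
\end{itemize}
\end{prop}

It follows that no sequence of local minimizers or stationary points of $\lp$ satisfies \eqref{eq:claim}. Such a sequence would be consistent, so it would satisfy (A3b) and have limiting covariance $V\neq V_0$. For $t$ as in (i), $t^{\T}\theta^*$ is a linear combination of $\beta^*$ and $\sigma_*^2$ whose Wald interval based on $\wh H^{-1}\wh G\wh H^{-1}$ has limiting coverage below the nominal level. By (ii), the same intervals are valid in the directions orthogonal to $\beta^*$. By continuity, evaluating \eqref{eq:V} at $\wh\theta_n$ in place of $\theta^*$ estimates the whole of $V$ consistently.

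\section{Conclusion}\label{sec:conc}
Under uniform partial shuffling, the mismatched pairs form a stationary $1$-dependent sequence once they are listed along the cycles of the permutation, apart from one pair per cycle. This yields a short proof of asymptotic normality for the estimator of \cite{SDB} and identifies the two terms missing from its stated covariance. We have shown that the correction is never zero in the Gaussian design, but we have not evaluated its numerical size. Linkage within small blocks, where the number of cycles can be of order $n$, would need a separate calculation.

\appendix

\section{Proof of Proposition \ref{prop:sums}}\label{app:sums}
We use the following central limit theorem \cite{HR1948,Diananda1955}. If $W_1,W_2,\ldots$ is a strictly stationary $1$-dependent sequence of square-integrable random vectors, then
\begin{equation}\label{eq:HR}
m^{-1/2}\sum_{j=1}^m (W_j-\E W_1)\rightarrow N\big(0,\ \cov(W_1)+\cov(W_1,W_2)+\cov(W_2,W_1)\big)
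\end{equation}
in distribution. The scalar case with nonzero limiting variance is Theorem 6.4.2 in \cite{BD1991}. The case of zero variance follows from Chebyshev's inequality, and the vector case from the Cram\'er--Wold device.

\medskip
\noindent\emph{Relabeling.} List the indices as $i_1,\ldots,i_n$ by a rule depending only on $\pi^*$. The $k$ moved indices come first, one cycle after another, ordered so that $\pi^*(i_{j+1})=i_j$ within each cycle. The fixed points come last. By (A2), the pairs
\begin{equation*}
(\uu_j,v_j)=(\x_{\pi^*(i_j)},y_{i_j}),\qquad j=1,\ldots,n,
\end{equation*}
are i.i.d.\ with law $P_0$ and independent of $\pi^*$. For $j>k$, the observed pair $(\x_{i_j},y_{i_j})$ is $(\uu_j,v_j)$. For $j\le k$ it is $(\uu_{j+1},v_j)$, unless $i_j$ is the last index of its cycle. Hence, with $W_j=g(\uu_{j+1},v_j)$,
\begin{equation}\label{eq:split}
n\,\Pn g=\sum_{j=1}^{k-1}W_j+\sum_{j=k+1}^{n}g(\uu_j,v_j)+R_n .
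\end{equation}
Here $R_n$ is a sum of fewer than $2\nu$ terms $\pm g(\uu_l,v_j)$ with $l\ne j$, where $\nu$ is the number of cycles of $\pi^*$ of length at least two. Given $\pi^*$, each such pair $(\uu_l,v_j)$ has law $P_1$.

\medskip
\noindent\emph{The remainder.} Given the set of moved indices, $\pi^*$ is a uniform derangement of that set. A uniform permutation of $k\ge2$ points has on average $\sum_{j=1}^k 1/j$ cycles, and it is a derangement with probability $\sum_{j=0}^k(-1)^j/j!\ge1/3$. Therefore $\E\nu\le3(1+\log k)$, and
\begin{equation*}
\E\nnorm{R_n}\le 6(1+\log k)\,P_1\nnorm{g}=o(n^{1/2}).
\end{equation*}

\noindent\emph{The two sums.} The $W_j$ with odd $j$ are i.i.d.\ with mean $P_1g$, and so are those with even $j$. The ordinary law of large numbers, applied in \eqref{eq:split}, gives $\Pn g\to Pg$ in probability.

Now let $P\nnorm{g}^2<\infty$. The two sums in \eqref{eq:split} involve disjoint sets of pairs $(\uu_j,v_j)$, so they are independent. Their means add up to $(k-1)P_1g+(n-k)P_0g=nPg+o(n^{1/2})$. The sequence $(W_j)$ is strictly stationary and $1$-dependent, with $\cov(W_1)=\cov_{P_1}(g)$. Given $(\uu_2,v_2)$, the vectors $W_1=g(\uu_2,v_1)$ and $W_2=g(\uu_3,v_2)$ are independent with means $a_g(\uu_2)$ and $b_g(v_2)$. Thus $\cov(W_1,W_2)=C_g$. Applying \eqref{eq:HR} to the first sum and the ordinary central limit theorem to the second gives the limit $N(0,\Sigma_g)$. \qed

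\section{Proof of Theorem \ref{theo:main}}\label{app:main}
Let $\Delta=\wh\theta_n-\theta^*$. We work on the event that $\wh\theta_n\in B$ and $\Pn s_{\wh\theta_n}=0$, whose probability tends to one. On this event,
\begin{equation}\label{eq:taylor}
\Pn s=\bar H\Delta,\qquad\text{where}\quad \bar H=\int_0^1\Pn h_{\theta^*+t\Delta}\,dt .
\end{equation}
Put $\omega_\delta=\sup_{\nnorm{\theta-\theta^*}\le\delta}\nnorm{h_\theta-h_{\theta^*}}$. For small $\delta$ we have $\omega_\delta\le2M$, so $P\omega_\delta\to0$ as $\delta\to0$ by dominated convergence. When $\nnorm{\Delta}\le\delta$, both $\bar H$ and $\wh H$ are within $\Pn\omega_\delta$ of $\Pn h_{\theta^*}$. By Proposition~\ref{prop:sums}, $\Pn\omega_\delta\to P\omega_\delta$ and $\Pn h_{\theta^*}\to H_*$ in probability. Since $\delta$ is arbitrary, $\bar H$ and $\wh H$ converge to $H_*$ in probability.

As $Ps=0$, Proposition~\ref{prop:sums}, \eqref{eq:taylor} and Slutsky's lemma give $n^{1/2}\Delta\to N(0,H_*^{-1}\Sigma_sH_*^{-1})$ in distribution. The variance decomposition for a mixture,
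\begin{equation*}
G^*=(1-\alpha_*)\cov_{P_0}(s)+\alpha_*\cov_{P_1}(s)+\alpha_*(1-\alpha_*)\mu\mu^{\T},
\end{equation*}
shows that $\Sigma_s$ is the matrix $\Sigma$ in \eqref{eq:Sigma}.

It remains to treat $\wh G$. For $\epsilon>0$, the probability that $\max_iM(\x_i,y_i)>\epsilon n$ is at most $n(P_0+P_1)(M>\epsilon n)$, which tends to zero because $M$ is integrable. Since $\nnorm{s_{\wh\theta_n}-s}\le M\nnorm{\Delta}$,
\begin{equation*}
\Pn\nnorm{s_{\wh\theta_n}-s}^2\le n\nnorm{\Delta}^2\cdot\Pn M\cdot n^{-1}\max_iM(\x_i,y_i)=O_P(1)\,O_P(1)\,o_P(1).
\end{equation*}
The Cauchy--Schwarz inequality and Proposition~\ref{prop:sums} now give $\wh G=\Pn[ss^{\T}]+o_P(1)=G^*+o_P(1)$. \qed

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}
(i) Almost surely $\x_1\ne0$ and $y_1\ne0$. Take $\beta=y_1\x_1/\nnorm{\x_1}^2$ and $\alpha=1/2$, and let $\sigma\to0$. Then $f(y_1|\x_1;\theta)\ge\phi_\sigma(0)/2\to\infty$, while $f(y_i|\x_i;\theta)\ge\phi_\tau(y_i)/2\to\phi_{\nnorm{\beta}}(y_i)/2>0$ for every $i$.

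\medskip
\noindent(ii) Let $r=y-\x^{\T}\beta$, $q_0=\log\{(1-\alpha)\phi_\sigma(r)\}$, $q_1=\log\{\alpha\phi_\tau(y)\}$ and $w=\exp(q_0)/f\in[0,1]$. Differentiating $\log f=\log\{\exp(q_0)+\exp(q_1)\}$ gives
\begin{equation}\label{eq:derivs}
\begin{aligned}
s_\theta&=w\nabla q_0+(1-w)\nabla q_1,\\
-h_\theta&=w\nabla^2q_0+(1-w)\nabla^2q_1+w(1-w)(\nabla q_0-\nabla q_1)(\nabla q_0-\nabla q_1)^{\T}.
\end{aligned}
\end{equation}
Both $q_0$ and $q_1$ are polynomials in $(\x,y)$ with coefficients smooth in $\theta$. So $\log f$, $s_\theta$ and $h_\theta$ are bounded in norm by a fixed polynomial in $(\x,y)$, uniformly on a small ball $B$ around $\theta^*$. This gives the integrability conditions in (A3a). For fixed $\x$, $f$ has Gaussian tails in $y$ uniformly on $B$, so we may differentiate $\int f\,dy=1$ twice under the integral sign. The result is $Ps=0$ and $H_*=G^*$.

If $\beta^*=0$, the two components in \eqref{eq:GMM} coincide at $\theta^*$. Then $\ee^{\T}s=0$, and $G^*$ is singular.

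Let $\beta^*\ne0$, and suppose that $c^{\T}G^*c=0$ for $c=(c_\beta,c_\sigma,c_\alpha)$. By continuity, $c^{\T}s$ vanishes everywhere. By \eqref{eq:derivs}, the polynomials $p_j=c^{\T}\nabla q_j$, taken at $\theta^*$, satisfy $p_1=-\exp(q_0-q_1)\,p_0$. Since $\sigma<\tau$ at $\theta^*$, the right side tends to zero as $y\to\infty$ for each $\x$. So $p_1\equiv0$, and therefore
\begin{equation*}
p_0=\frac{r\,\x^{\T}c_\beta}{\sigma_*^2}+c_\sigma\frac{r^2-\sigma_*^2}{2\sigma_*^4}-\frac{c_\alpha}{1-\alpha_*}
\end{equation*}
vanishes for all $(\x,r)$. This forces $c=0$.

\medskip
\noindent(iii) The first two conditional moments of $y$ under \eqref{eq:GMM} are
\begin{equation*}
(1-\alpha)\,\x^{\T}\beta\qquad\text{and}\qquad(1-\alpha)(\x^{\T}\beta)^2+\sigma^2+\alpha\nnorm{\beta}^2 .
\end{equation*}
They determine $(1-\alpha)\beta$, $(1-\alpha)\beta\beta^{\T}$ and $\sigma^2+\alpha\nnorm{\beta}^2$. Since $(1-\alpha_*)\beta^*\ne0$, no $\theta\neq\theta^*$ has the same moments as $\theta^*$. By Jensen's inequality, $m_\theta=\log\{f(y|\x;\theta)/f(y|\x;\theta^*)\}$ therefore satisfies $Pm_\theta<0$ for $\theta\ne\theta^*$.

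Compactify $\Theta_0$ by allowing $\sigma^2=\infty$ and adding to $\R^d$ one point at infinity in each direction. Set $m_\theta=-\infty$ at the new points. We have $\phi_\tau(y)\le1/\tau$ and $\phi_\sigma(r)\le\min\{1/\sigma,1/|r|\}$. Also, $|r|\to\infty$ when $\beta$ tends to infinity in a direction not orthogonal to $\x$. Hence, at each point of the compactified space, $\theta\mapsto m_\theta$ is continuous for $P$-almost all $(\x,y)$. Moreover, all $m_\theta$ are bounded above by the integrable function $-\log\{\sigma_0f(y|\x;\theta^*)\}$.

By monotone convergence, each $\theta\ne\theta^*$ thus has an open neighborhood $U$ and a constant $K$ for which the integrable function $g=\max\{\sup_{\theta'\in U}m_{\theta'},-K\}$ has $Pg<0$. Finitely many such neighborhoods cover the complement of any given open ball around $\theta^*$. Apply Proposition~\ref{prop:sums} to the corresponding functions $g$. With probability tending to one, $\Pn m_\theta<0$, that is, $\lp(\theta)>\lp(\theta^*)$, for all $\theta\in\Theta_0$ outside the ball. On this event the continuous function $\lp$ attains its minimum over $\Theta_0$, and does so only inside the ball. A small ball lies in the interior of $\Theta_0$, so (A3b) follows. \qed

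\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}
Since $\ee^{\T}s=\{f_y(y)-\phi_{\sigma_*}(y-\x^{\T}\beta^*)\}/f(y|\x;\theta^*)$, we have
\begin{equation}\label{eq:mu}
G^*\ee=P_1s-P_0s=\mu .
\end{equation}
Together with $H_*=G^*$ and \eqref{eq:Sigma}, this gives \eqref{eq:V}. The entries of $G^*$ and $C_s$ are Gaussian integrals of products of components of $s$. They are continuous in $\theta^*$ by dominated convergence and the polynomial bound following \eqref{eq:derivs}. Hence $V$ is continuous.

Put $\tau_*^2=\sigma_*^2+\nnorm{\beta^*}^2$, $\xi=\x^{\T}\beta^*/\nnorm{\beta^*}$ and $\eta=y/\tau_*$. Under $P_0$, the pair $(\xi,\eta)$ is standard bivariate normal with correlation $\rho_*=\nnorm{\beta^*}/\tau_*\in(0,1)$.

\medskip
\noindent(i) We construct a direction $c$ in which the second term of \eqref{eq:Sigma} vanishes and the third is positive.

\medskip
\noindent\emph{A symmetric score.} Consider the parameters
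\begin{equation*}
\theta(\rho,\alpha)=\big(\rho\tau_*\beta^*/\nnorm{\beta^*},\ (1-\rho^2)\tau_*^2,\ \alpha\big),
\end{equation*}
so that $\theta(\rho_*,\alpha_*)=\theta^*$. For these parameters $f(y|\x;\theta)=f_y(y)D$, where $D=\alpha+(1-\alpha)L$ and
\begin{equation*}
L(\xi,\eta)=\frac{\phi_{\sqrt{1-\rho^2}}(\eta-\rho\xi)}{\phi(\eta)}
=\frac{1}{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho\xi\eta-\rho^2(\xi^2+\eta^2)}{2(1-\rho^2)}\right).
\end{equation*}
From now on everything is evaluated at $(\rho_*,\alpha_*)$, and we drop the stars on $\rho$ and $\alpha$. Since $\ee^{\T}\mu=\ee^{\T}G^*\ee>0$, we can choose $\lambda\in\R$ so that $c=\partial_\rho\theta+\lambda\ee$ satisfies $c^{\T}\mu=0$. By the chain rule,
\begin{equation}\label{eq:g}
g:=c^{\T}s=\frac{(1-\alpha)\partial_\rho L+\lambda(1-L)}{D}=\frac{\lambda}{\alpha}+\frac{L}{D}\,p,
\qquad p=(1-\alpha)\,\partial_\rho\log L-\frac{\lambda}{\alpha},
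\end{equation}
and $p$ is a polynomial in $(\xi,\eta)$.

The function $g$ depends only on $(\xi,\eta)$ and is symmetric in these variables. Hence $a_g=A(\xi)$ and $b_g=A(\eta)$ for the same function $A(\xi)=\int g(\xi,\eta)\phi(\eta)\,d\eta$. Let $A_0,A_1,\ldots$ be the coefficients of $A$ in the basis $\psi_0,\psi_1,\ldots$ of orthonormal Hermite polynomials. Since $Ps=0$, we have $A_0=P_1g=(1-\alpha)c^{\T}\mu=0$. Mehler's formula states that $P_0[\psi_j(\xi)\psi_l(\eta)]$ equals $\rho^j$ if $j=l$ and zero otherwise. Therefore
\begin{equation}\label{eq:gap}
c^{\T}(\Sigma-G^*)c=2\alpha\cov_{P_0}\big(A(\xi),A(\eta)\big)=2\alpha\sum_{j\ge1}\rho^jA_j^2 ,
\end{equation}
which is positive unless $A=0$ almost everywhere.

\medskip
\noindent\emph{The function $A$ is not zero.} We have $D\ge2\sqrt{\alpha(1-\alpha)L}$. Also, $\sqrt L\,\phi(\eta)$ is a constant times
\begin{equation*}
\exp\left(-\frac{(\eta-\rho\xi)^2}{4(1-\rho^2)}-\frac{\eta^2}{4}\right),
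\end{equation*}
and this exponent is negative definite because $\rho>0$. So \eqref{eq:g} gives
\begin{equation*}
|g(\xi,\eta)-\lambda/\alpha|\,\phi(\eta)\le K\exp\{-\kappa(\xi^2+\eta^2)\}
\end{equation*}
for some $K,\kappa>0$. Thus $A$ is continuous, and $A(\xi)\to\lambda/\alpha$ as $\xi\to\infty$. This settles the case $\lambda\ne0$.

Let $\lambda=0$. At $\xi=0$ we have $\partial_\rho\log L=\rho(1-\rho^2-\eta^2)/(1-\rho^2)^2$, and $L(0,\eta)\phi(\eta)$ is the density of $\zeta\sim N(0,1-\rho^2)$. Hence
\begin{equation*}
A(0)=-\frac{(1-\alpha)\rho}{(1-\rho^2)^2}\,\cov\left(\zeta^2,\frac{1}{D(0,\zeta)}\right)<0,
\end{equation*}
because $1/D(0,\zeta)$ is a bounded, strictly increasing function of $\zeta^2$. By continuity, $A$ is nonzero near the origin.

In both cases \eqref{eq:gap} is positive. Take $t=G^*c$. Then $t^{\T}\ee=c^{\T}\mu=0$ by \eqref{eq:mu}, and
\begin{equation*}
t^{\T}Vt=c^{\T}\Sigma c>c^{\T}G^*c=t^{\T}V_0t .
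\end{equation*}

\noindent(ii) Let $\mathcal T$ be the space of vectors $t=(t_\beta,0,0)$ with $t_\beta^{\T}\beta^*=0$. For $t\in\mathcal T$, \eqref{eq:derivs} gives $t^{\T}s=(\x^{\T}t_\beta)\,wr/\sigma_*^2$. The factor $wr$ is a function of $(\xi,\eta)$, and so is $\tilde t^{\,\T}s$ for every $\tilde t\perp\mathcal T$. Under both $P_0$ and $P_1$, the variable $\x^{\T}t_\beta$ has mean zero and is independent of $(\xi,\eta)$. Consequently $\tilde t^{\,\T}G^*t=0$ and $t^{\T}b_s=0$. The first identity shows that $G^*$, and hence $V_0$, maps $\mathcal T$ onto itself. The second then gives $C_sV_0t=0$ for $t\in\mathcal T$. Since also $\ee^{\T}t=0$, the claim follows from \eqref{eq:V}. \qed

\end{document}
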